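\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\ws}{\textsc{WeightedSampling}}
\newcommand{\xm}{\textup{XOR-MAJ}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{hypothesis}{Hypothesis}

\begin{document}

\title{Efficient Deterministic Protocols for Distributed\\ Classification Need Many Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two parties who each hold $n$ points of a linearly separable dataset in $\mathbb{R}^d$ can agree on a classifier of small constant error using $O(1)$ rounds and $O(d^2)$ words, whatever the value of $n$. \citet{DPSV12b} give two protocols that do so. One is randomized and runs in polynomial time. The other is deterministic and runs in time exponential in $d$.

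We show that, under a hardness assumption, no protocol has both advantages. Assume that random \xm{} formulas have no short certificates of unsatisfiability. Then every deterministic polynomial-time protocol with a constant number of rounds and constant error $\eps<1/4$ must send $\Omega(n)$ bits, even when $n$ is an arbitrarily large polynomial in $d$. The messages and the output classifier are unrestricted. Under the analogous assumption for random $k$-SAT, such protocols need $\Omega(\log 1/\eps)$ rounds to avoid sending $\Omega(n)$ bits. Both results come from one unconditional reduction, a round elimination lemma for computationally bounded parties.

The lower bound carries over to multipass streaming and to distributed linear programming. We complement it with a deterministic polynomial-time protocol that sends $O(d^2\log 1/\eps)$ words in $O(d\log 1/\eps)$ rounds.
\end{abstract}

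\section{Introduction}

The basic promise of distributed learning is that communication need not grow with the amount of data. \citet{DPSV12b} and \citet{BBFM12} established this for linear classifiers in any dimension, even when an adversary partitions the data. In their protocols a party summarizes its data by a small sample. A random sample is cheap to draw but may fail. A deterministic sample never fails, but the known constructions take time exponential in the dimension. This leaves open whether the exponential cost belongs to those constructions, to sampling as a method, or to the learning problem itself.

We show that it belongs to the problem, unless certain random constraint satisfaction problems have short refutations. With a constant number of rounds, a deterministic polynomial-time protocol must send a constant fraction of a bit for every data point, whatever it puts in its messages. For a fixed error $\eps<1/4$ the picture is as follows.

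\begin{center}
\begin{tabular}{l|c|c|c|c}
 & randomized & local time & rounds & communication\\\hline
\citet{DPSV12b} & yes & polynomial & $O(1)$ & $O(d^2)$ words\\
\citet{DPSV12b} & no & exponential & $O(1)$ & $O(d^2)$ words\\
Theorem~\ref{thm:upper} & no & polynomial & $O(d)$ & $O(d^2)$ words\\
Theorem~\ref{thm:main} (conditional) & no & polynomial & $O(1)$ & $\Omega(n)$ bits
\end{tabular}
\end{center}

So communication independent of $n$ is compatible with any two of determinism, polynomial time and few rounds, but not with all three. Some assumption is unavoidable here. If $\mathrm{P}=\mathrm{NP}$, then good samples can be found in deterministic polynomial time and the last row is false.

The main obstacle is that separable data is easy to learn: linear programming finds a separator. A reduction therefore cannot hide the separator from the two parties together. We build the separator from a sequence of secrets, one for each round, and hide each secret only from the party who speaks in that round. The proof fixes the messages one at a time, and uses the hardness assumption once for each.

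\paragraph{Outline.}
Section~\ref{sec:background} gives the model and the assumptions. Section~\ref{sec:embed} constructs the hard data, and Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:apps} applies it to streaming, optimization and $\eps$-nets. Section~\ref{sec:upper} gives the deterministic protocol.

\paragraph{Related Work.}
The model is due to \citet{DPSV12a,DPSV12b} and \citet{BBFM12}. Later work bounds the communication, rounds or memory needed for halfspaces and linear programs \citep{KLMY19,AKZ19,DKS19,VWW20,BKMS21}. Those lower bounds are information-theoretic. They apply to protocols of unlimited running time, so they cannot exceed the second row of the table. The deterministic protocol of \citet{BKMS21} has nearly optimal communication, but it works with a family of sets of size exponential in $d$. \citet{HIKNV07} use cryptography to construct functions for which bounding computation increases communication. We know of no earlier separation between randomized and deterministic polynomial-time protocols for learning halfspaces.

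Deterministic sampling was developed by \citet{Mat91} and others; see \citet{Cha01}. It is hard to \emph{verify} that a given set is an $\eps$-net \citep{GKWW12}, but this does not make nets hard to construct. The closest precedents for our result concern range avoidance, another task that a random choice solves. \citet{ILW23} and \citet{CL24} gave conditional lower bounds for it. \citet{Ila25} and \citet{RWZ25} derived such bounds from hardness against nondeterministic circuits, in the sense of \citet{Rud97}. \citet{LRZ26} relate algorithms for the remote point problem to nondeterministic refutation of XOR formulas. We owe to this line of work the idea that a deterministic solver yields short certificates for random instances. Those results concern a single non-interactive construction. Our contribution is to handle arbitrary interaction, on inputs that must stay exactly separable.

Several of our tools are borrowed. Random formulas were used to prove hardness of learning by \citet{DSS16} and \citet{Dan16}, and the interpolation of degree $O(\sqrt k)$ in Lemma~\ref{lem:detector} adapts an idea from the latter. Round elimination goes back to \citet{MNSW98}. Fixing a maximal over-represented set of coordinates is the density-restoring step of \citet{GLMWZ16}, and our use of it resembles the spread arguments of \citet{ALWZ21}. The shifts in Lemma~\ref{lem:plant} follow \citet{Lau83}.

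\section{Background}
\label{sec:background}

\paragraph{Model.}
Parties $A$ and $B$ each hold a list of $n$ labeled points in $\mathbb{Z}^d$. Some hyperplane strictly separates the positive points from the negative ones. The parties speak alternately, starting with $A$, and a \emph{round} is one message. At the end each party outputs a classifier, determined by its own data and the transcript. The protocol has \emph{error $\eps$} if, on every separable input, the two outputs are the same function and this function misclassifies at most $2\eps n$ of the $2n$ points. A protocol in which only one party outputs a short classifier is covered by adding a round in which that classifier is sent.

A deterministic protocol has \emph{size $T$} if each message is computed from the sender's data and the earlier messages by a Boolean circuit of size $T$. Polynomial-time protocols have polynomial size. We place no limit on the form of the classifier or on the time needed to compute it. By padding, we assume that all messages have the same length, $s$ bits.

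\paragraph{Sampling bounds.}
An \emph{$\eps$-net} of a list of points is a sublist that meets every halfspace containing more than an $\eps$-fraction of the list. A random sample of $O((d/\eps)\log(1/\eps))$ points is an $\eps$-net with constant probability. So with randomness two rounds suffice: $B$ sends a sample, and $A$ returns a separator of the sample and its own data. The \ws{} protocol of \citet{DPSV12b} improves the dependence on $\eps$ by sending $0.2$-nets of reweighted data for $O(\log 1/\eps)$ rounds. Pseudorandom generators do not derandomize these protocols in the usual way, because trying $\poly(n)$ seeds multiplies the communication by $\poly(n)$.

\paragraph{Random formulas.}
Let $P:\{0,1\}^a\to\{0,1\}$ be a predicate. A \emph{constraint} on $v\ge a$ Boolean variables is an $a$-tuple of literals on distinct variables. An assignment $\sigma\in\{0,1\}^v$ satisfies it if $P$ accepts the values of the literals. A \emph{random $P$-formula} is a list of independent uniform constraints. A \emph{refuter} for $M$ constraints is a nondeterministic circuit that rejects every satisfiable formula with $M$ constraints and accepts a random one with probability at least $1/2$.

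We use two predicates: the OR of $k$ bits, which gives $k$-SAT, and, for odd $k$,
\[
\xm_k(u_1,\dots,u_{2k})=u_1\oplus\dots\oplus u_k\oplus\mathrm{MAJ}(u_{k+1},\dots,u_{2k}).
\]
In the hypotheses below, ``no refuters'' means no family of refuters that works for all large $v$.

\begin{hypothesis}\label{hyp:sat}
For every $C$ there is a $k$ such that random $k$-SAT formulas with $v^C$ clauses have no refuters of size $\poly(v)$.
\end{hypothesis}

\begin{hypothesis}\label{hyp:xm}
For every $C$ there is an odd $k$ such that random $\xm_k$ formulas with $v^{C\sqrt k}$ constraints have no refuters of size $\poly(v)$.
\end{hypothesis}

Both are unproven. Hypothesis~\ref{hyp:sat} is the nondeterministic form of the assumption of \citet{DSS16}, which extends that of \citet{Fei02}. The best refuters we know of need more than $v^{(k-1)/2}$ clauses \citep{FKO06,GKM22}. \xm{} was proposed by \citet{AL18} as a predicate for Goldreich's generator, and it resists linear and algebraic attacks up to $v^{\Omega(k)}$ constraints. Constant-degree sum-of-squares proofs also need $v^{\Omega(k)}$ constraints to refute it \citep{KMOW17}. Hypothesis~\ref{hyp:xm} asks for hardness at a much lower density, but against all nondeterministic circuits. Assumptions of this type about Goldreich's generator, with other parameters, appear in \citet{CL24} and \citet{RWZ25}.

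\paragraph{Certifying counts.}
We use the set lower bound protocol of \citet{GS86}, with its error reduced and its coins fixed in the standard way.

\begin{lemma}[\citealp{GS86}]\label{lem:count}
Let $K(x,y)$ be a nondeterministic circuit of size $T$, let $\theta>0$ and let $0<\beta<1$. There is a nondeterministic circuit of size $\poly(T/\beta)$ that accepts $x$ if $K$ accepts $(x,y)$ for at least $\theta$ strings $y$, and rejects $x$ if $K$ does so for fewer than $(1-\beta)\theta$ strings $y$.
\end{lemma}

\section{From Formulas to Separable Data}
\label{sec:embed}

A \emph{$(D,\rho)$-detector} for $P$, where $D\ge1$ and $\rho>0$, is a multilinear polynomial $p$ with integer coefficients and degree at most $D$ such that
\begin{itemize}
\item $p\ge 0$ on $\{0,1\}^a$,
\item $p>0$ wherever $P=1$, and
\item $p=0$ on at least a $\rho$-fraction of $\{0,1\}^a$.
\end{itemize}
Write $\|p\|$ for the sum of the absolute values of its coefficients.

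\begin{lemma}\label{lem:detector}
The OR of $k$ bits has a $(1,2^{-k})$-detector. For odd $k\ge3$, the predicate $\xm_k$ has a $(\lfloor16\sqrt k\rfloor,1/4)$-detector with $\|p\|=k^{O(\sqrt k)}$.
\end{lemma}

\begin{proof}
For OR take $u_1+\dots+u_k$. The predicate $\xm_k$ depends only on $\alpha=\sum_{i\le k}u_i$ and $\beta=\sum_{i>k}u_i$. Let $I$ be the set of integers in $[0,k]$ within $\sqrt{2k}$ of $k/2$, and let $I_1\subseteq I^2$ consist of the pairs on which the predicate is $1$. Let $p$ be the multilinear form of
\[
\prod_{i\in I}(\alpha-i)^2+\prod_{i\in I}(\beta-i)^2+\sum_{(b,b')\in I_1}\ \prod_{i\in I\setminus\{b\}}(\alpha-i)^2\prod_{i\in I\setminus\{b'\}}(\beta-i)^2 .
\]
Its degree is at most $4|I|\le16\sqrt k$, and $\|p\|=k^{O(\sqrt k)}$. It is nonnegative, and it vanishes exactly when $(\alpha,\beta)\in I^2\setminus I_1$. The predicate is balanced, so by Hoeffding's inequality this has probability at least $1/2-4e^{-4}>1/4$.
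\end{proof}

\paragraph{Blocks.}
Fix a predicate $P$, a $(D,\rho)$-detector $p$ and an integer $j\ge1$. A \emph{block} is a $j$-tuple of constraints, and $\mathcal{C}$ is the set of blocks. For $c\in\mathcal{C}$ let $p_c(\sigma)$ be the product, over the constraints in $c$, of $p$ applied to their literals. This is a polynomial of degree at most $jD$ in $\sigma$, which we keep in multilinear form. Put
\[
\eta=(1-\rho)^j,\qquad W=(2^D\|p\|)^j+1 .
\]
The coefficients of $p_c$ and its values on $\{0,1\}^v$ are integers of absolute value less than $W$. If $\sigma$ satisfies all constraints in $c$, then $p_c(\sigma)>0$. For fixed $\sigma$, the literals of a uniform constraint take uniform values, so a uniform block has $p_c(\sigma)>0$ with probability at most $\eta$.

\paragraph{Points.}
For an $r$-round protocol put $R=r+2$. A \emph{point} is a tuple $x=(x[1],\dots,x[R+2])$ in $\Omega=\mathcal{C}^{R+2}$, and $x[\ell]$ is its block at \emph{level} $\ell$. Let $U$ be the uniform distribution on $\Omega$. The protocol sees $x$ as the vector $\phi(x)\in\mathbb{Z}^d$ that lists the coefficients of $p_{x[1]},\dots,p_{x[R]}$, padded with zeros. Any $d\ge R(v+1)^{jD}$ is large enough. The last two levels serve only as bookkeeping.

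Each party's input is a tuple in $\Omega^n$. All points of $A$ have label $\chi_A=+1$, and all points of $B$ have label $\chi_B=-1$.

\paragraph{Levels.}
Party $A$ \emph{owns} the odd levels and $B$ owns the even ones, so level $\ell$ belongs to the speaker of round $\ell$. The proof will choose an assignment $\sigma_\ell$ for each level in turn. A point $x$ is \emph{active} at level $\ell$ if $p_{x[\ell]}(\sigma_\ell)>0$. For a party $X$, we say that $x$ is
\begin{itemize}
\item \emph{$\ell$-claimed by $X$} if it is active at one of the levels $1,\dots,\ell$ and $X$ owns the first such level;
\item \emph{$\ell$-safe for $X$} if it is $\ell$-claimed by $X$ or is inactive at all of the levels $1,\dots,\ell$.
\end{itemize}
A claimed point stays claimed when $\ell$ increases, and a safe point stays safe when $\ell$ decreases.

\begin{lemma}\label{lem:sep}
Let $\{X,Y\}=\{A,B\}$. If all points of $X$ are $R$-safe for $X$ and all points of $Y$ are $R$-claimed by $Y$, then the data is linearly separable.
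\end{lemma}

\begin{proof}
The function
\[
g(x)=\chi_X+\sum_{\ell=1}^R(-1)^{\ell+1}\,W^{R-\ell+1}\,p_{x[\ell]}(\sigma_\ell)
\]
is affine in $\phi(x)$. If no level up to $R$ is active, then $g(x)=\chi_X$. Otherwise let $\ell$ be the first active level. Its term has absolute value at least $W^{R-\ell+1}$. The other terms total at most $(W-1)\sum_{i=0}^{R-\ell}W^i<W^{R-\ell+1}$ in absolute value. So the sign of $g(x)$ is the label of the owner of $\ell$.
\end{proof}

\section{A Two-Party Lower Bound}
\label{sec:lower}

Fix a deterministic $r$-round protocol of size $T$ with $s$-bit messages. Append two constant messages, so that it has $R$ rounds. Until the end of Section~\ref{sec:analysis}, \emph{small} means of size $(Tnd\log W)^{O(1)}$, with an absolute constant in the exponent.

We will construct a transcript $m_1,\dots,m_R$ on which the protocol fails. The idea is that a short message pins down only a few of the speaker's points. If $\sigma_\ell$ makes all of these points active at level $\ell$, then their labels are settled at that level, and the message says nothing about later levels. A speaker with unlimited time could prevent this by sending a net. We show that an efficient speaker who always prevents it yields a refuter.

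We describe each party's possible inputs by a product distribution $\mu=\mu_1\times\dots\times\mu_n$ on $\Omega^n$, in which every position is marked \emph{frozen} or \emph{free}. Initially all positions are free. For $A$ each $\mu_i$ starts as $U$. For $B$, once $\sigma_1$ is chosen, each $\mu_i$ starts as $U$ conditioned on being inactive at level $1$. Set
\[
\delta=1/32,\qquad q=2^{16}n,\qquad \Delta_\ell=\ell(s+4).
\]

\paragraph{Operations.}
A \emph{table} is an $n\times q$ array of blocks. A \emph{random} table has independent uniform entries. We use two operations, each acting independently on the positions.
\begin{itemize}
\item \emph{Substitution.} Let $F$ be a table. To sample from $\mu[\ell\leftarrow F]$, draw from $\mu$, and at each free position $i$ overwrite level $\ell$ with a uniform entry of row $i$ of $F$.
\item \emph{Update.} Let $z\in\Omega^n$, let $S$ be a set of free positions, let $F'$ be a table and let $\sigma'\in\{0,1\}^v$. The distribution $\mathrm{Upd}_\ell(\mu;z,S,F',\sigma')$ freezes each $i\in S$ to the point $z_i$. At each remaining free position $i$ it draws $x\sim\mu_i$ and, if $p_{x[\ell+1]}(\sigma')>0$, overwrites $x[\ell]$ with a uniform entry of row $i$ of $F'$.
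\end{itemize}
Neither operation changes a position that is already frozen. An update protects the points that the other party would claim at level $\ell+1$, by claiming them one level earlier.

Every distribution below arises from an initial one by at most $R+1$ operations. A sample from it is a function of a uniform \emph{seed}. The seed consists of an element of the support of the initial distribution, together with one index in $\{1,\dots,q\}$ for each position and each operation. A small circuit computes this function, even when the parameters of the operations are among its inputs. The set of seeds does not depend on those parameters, and a small circuit recognizes it. So probabilities under these distributions are counts of seeds divided by a fixed number, and Lemma~\ref{lem:count} applies to them.

\paragraph{States.}
Suppose that $\sigma_1,\dots,\sigma_{\ell-1}$ and $m_1,\dots,m_{\ell-2}$ have been chosen, and let $X$ own level $\ell$. Let $G_\ell\subseteq\Omega^n$ be the set of inputs on which $X$, in each of its rounds $t\le\ell-2$, answers $m_1,\dots,m_{t-1}$ with $m_t$. A small circuit recognizes $G_\ell$. A distribution $\mu$, obtained from the initial distribution of $X$ by one update for each of these rounds, is an \emph{$\ell$-state} if the following hold.
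\begin{enumerate}
\item[(S1)] At most $\ell\Delta_\ell$ positions are frozen, each to a point that is $(\ell-1)$-claimed by $X$.
\item[(S2)] For each free $i$, the distribution $\mu_i$ is supported on points that are $(\ell-1)$-safe for $X$. Under $\mu_i$, the blocks at levels $\ell,\ell+1,\dots$ are uniform and independent of each other and of the lower levels. Also $\mu_i(x)\ge U(x)$ for every $x$ that is inactive at all levels below $\ell$.
\item[(S3)] With probability at least $1-\delta$, a random table $F$ satisfies $\mu[\ell\leftarrow F](G_\ell)\ge2^{-\Delta_\ell}$.
\end{enumerate}
Since $G_1=G_2=\Omega^n$, the two initial distributions are a $1$-state and a $2$-state. By (S2) and the independence of the rows of $F$, every $\ell$-state satisfies
\begin{equation}\label{eq:avg}
\E_F\,\mu[\ell\leftarrow F]=\mu .
\end{equation}

\subsection{Analysis}
\label{sec:analysis}

We begin with the only step that uses hardness. The absence of refuters says that a certifiable property of most formulas holds for some satisfiable formula. We also need some control over the satisfying assignment, because the other party will restrict its choice.

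\begin{lemma}\label{lem:plant}
Let $V$ be a nondeterministic circuit that accepts a random $P$-formula with $M$ constraints with probability at least $7/8$. Let $\Sigma$ contain at least half of $\{0,1\}^v$. Then either $V$ accepts a formula satisfied by some $\sigma\in\Sigma$, or there is a refuter for $M$ constraints of size $\poly(|V|,M,v)$.
\end{lemma}

\begin{proof}
For $\pi\in\{0,1\}^v$, let $F^\pi$ be the formula $F$ with the variables in the support of $\pi$ negated. Then $\sigma$ satisfies $F$ exactly when $\sigma\oplus\pi$ satisfies $F^\pi$. If $F$ is random, so is $F^\pi$.

Draw $t=6v$ uniform shifts $\pi_1,\dots,\pi_t$. For fixed $\sigma$, the probability that at most $t/4$ of the strings $\sigma\oplus\pi_i$ lie in $\Sigma$ is at most $e^{-t/8}<2^{-v}$. So we can fix shifts for which this happens for no $\sigma$.

Consider the nondeterministic circuit that accepts $F$ when $V$ accepts at least $3t/4$ of the formulas $F^{\pi_i}$. By Markov's inequality it accepts a random formula with probability at least $1/2$. If $V$ accepts no formula satisfied by a member of $\Sigma$, then this circuit rejects every satisfiable formula, so it is a refuter.
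\end{proof}

The next lemma eliminates one round.

\begin{lemma}\label{lem:round}
Suppose there is no small refuter for $2nqj$ constraints. Let $\ell\le R$, let $X$ own level $\ell$, and let $\sigma_1,\dots,\sigma_{\ell-1}$ and $m_1,\dots,m_{\ell-1}$ be given. Let $\mu$ be an $\ell$-state, and let $\Sigma_\ell$ contain at least half of $\{0,1\}^v$. Then there are $\sigma_\ell\in\Sigma_\ell$, a message $m_\ell$, and a set $\Sigma_{\ell+1}$ containing at least half of $\{0,1\}^v$, such that
\begin{enumerate}
\item[(a)] some input in $G_{\ell+2}$ consists entirely of points that are $\ell$-claimed by $X$, and
\item[(b)] for every choice of $\sigma_{\ell+1}\in\Sigma_{\ell+1}$ there is an $(\ell+2)$-state.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $m(z)$ be the answer of $X$ to $m_1,\dots,m_{\ell-1}$ on input $z$. Put $G^m=\{z\in G_\ell:m(z)=m\}$, so that choosing $m_\ell=m$ makes $G_{\ell+2}=G^m$. Put $\Lambda=\Delta_\ell+s+5$, and note that $\Lambda+2\le\Delta_{\ell+2}$.

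\medskip\noindent\emph{Step 1: most inputs have a small set of positions to freeze.}
For $z$ in the support of $\mu$ and a set $S$ of free positions, let $\mu^{z,S}$ be $\mu$ with the positions in $S$ frozen to their values in $z$. Call such a $z\in G_\ell$ \emph{good} if there are $S$ with $|S|\le\Lambda$ and a set $H\subseteq G^{m(z)}$ such that
\begin{equation}\label{eq:spread}
\mu^{z,S}(H)\ge2^{-\Lambda}\qquad\text{and}\qquad \mu^{z,S}(H\mid y_J)\le2^{|J|}\,\mu^{z,S}(H).
\end{equation}
The second inequality must hold for every set $J$ of free positions outside $S$, and for all values $y_J$ of positive probability at those positions.

Let $N$ be the set of inputs in $G_\ell$ that lie in the support of $\mu$ and are not good. We claim that
\begin{equation}\label{eq:bad}
\mu(N)<2^{s-\Lambda}=\delta\,2^{-\Delta_\ell}.
\end{equation}
Otherwise some message $m$ has $\mu(H)\ge2^{-\Lambda}$, where $H=N\cap G^m$. Choose a set $S$ of free positions and values $y_S$ that maximize $2^{-|S|}\mu(H\mid y_S)$. The choice $S=\emptyset$ shows that the maximum is at least $2^{-\Lambda}$. Hence $|S|\le\Lambda$ and $\mu(H\mid y_S)\ge2^{-\Lambda}$. Take $z\in H$ with $z_S=y_S$. Then $\mu^{z,S}=\mu(\cdot\mid y_S)$, and maximality gives the second inequality in \eqref{eq:spread}. So $z$ is good, which contradicts $z\in N$.

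\medskip\noindent\emph{Step 2: after freezing, random tables preserve the message.}
Fix a good $z$ with its sets $S$ and $H$, and fix any $\sigma'$. For tables $F'$ and $F''$ define
\begin{equation}\label{eq:lambda}
\lambda=\mathrm{Upd}_\ell(\mu;z,S,F',\sigma')\,[\ell+2\leftarrow F''] .
\end{equation}
We claim that, for independent random tables,
\begin{equation}\label{eq:second}
\Pr_{F',F''}\Big[\lambda\big(G^{m(z)}\big)<2^{-\Lambda-1}\Big]\le\delta^2/4 .
\end{equation}
Let $f=\mathbf{1}_H/\mu^{z,S}(H)$ and $Z=\E_{y\sim\lambda}f(y)$. To sample a free position $i$ of $\lambda$, we draw $x\sim\mu_i$ and one index into row $i$ of each table. Fix the indices and let the tables be random. The block at level $\ell+2$ is replaced by a fresh uniform block. So is the block at level $\ell$, on an event that depends only on level $\ell+1$. By (S2) the result still has law $\mu_i$. Different positions use different rows, so $\E Z=1$.

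Now let $y$ and $y'$ be two samples from $\lambda$, independent given the tables. Then $\E Z^2=\E f(y)f(y')$. Condition on all the indices, and let $J$ be the set of free positions at which the two samples use the same index in at least one table. The pairs $(y_i,y'_i)$ are independent across positions. At a free position both members have law $\mu_i$, and they are independent when $i\notin J$. Let $f_J$ be the conditional expectation of $f$ under $\mu^{z,S}$ given the positions in $J$. By \eqref{eq:spread} we have $f_J\le2^{|J|}$, so
\[
\E\big[f(y)f(y')\mid\text{indices}\big]=\E\big[f_J(y_J)f_J(y'_J)\mid\text{indices}\big]\le2^{|J|}\,\E f_J=2^{|J|}.
\]
Each free position lies in $J$ independently, with probability at most $2/q$. Hence $\E Z^2\le(1+2/q)^n\le1+4n/q$. Chebyshev's inequality gives $\Pr[Z<1/2]\le16n/q=\delta^2/4$. Since $\lambda(G^{m(z)})\ge\lambda(H)\ge2^{-\Lambda}Z$, this proves \eqref{eq:second}.

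\medskip\noindent\emph{Step 3: a circuit that certifies this.}
A pair of tables $(F,F')$ is a formula with $2nqj$ constraints. We define a nondeterministic circuit $V(F,F')$. It guesses a seed for $\mu[\ell\leftarrow F]$, computes the corresponding input $z$, and checks that $z\in G_\ell$. It guesses a set $S$ of at most $\Lambda$ free positions. It then runs the outer one of the following two tests, both given by Lemma~\ref{lem:count}.
\begin{itemize}
\item The inner test takes a further pair $(\sigma',F'')$, which determines $\lambda$ by \eqref{eq:lambda}. It accepts if $\lambda(G^{m(z)})\ge2^{-\Lambda-1}$, and rejects if $\lambda(G^{m(z)})<2^{-\Lambda-2}$.
\item The outer test accepts if the inner test accepts at least a $(1-\delta/4)$-fraction of all pairs $(\sigma',F'')$. It rejects if this fraction is below $1-\delta/2$.
\end{itemize}
The circuit $V$ is small. It does not test whether $z$ is good, and it does not contain the circuits built for earlier rounds. The earlier choices are simply wired into it.

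We show that $V$ accepts most formulas. By \eqref{eq:avg}, \eqref{eq:bad} and Markov's inequality, $\mu[\ell\leftarrow F](N)<2^{-\Delta_\ell}$ with probability at least $1-\delta$. Combine this with (S3). With probability at least $1-2\delta$ over $F$, the support of $\mu[\ell\leftarrow F]$ contains a good input $z$. Choose $z$ and $S$ as functions of $F$ alone. Average \eqref{eq:second} over $\sigma'$ and apply Markov's inequality to $F'$. With probability at least $1-\delta$ over $F'$, the inner test accepts at least a $(1-\delta/4)$-fraction of the pairs. So $V$ accepts with probability at least $1-3\delta>7/8$.

\medskip\noindent\emph{Step 4: making the tables satisfiable.}
By Lemma~\ref{lem:plant}, $V$ accepts some pair $(F,F')$ all of whose blocks are satisfied by one assignment $\sigma_\ell\in\Sigma_\ell$. Take $z$ and $S$ from an accepting computation, and put $m_\ell=m(z)$.

The frozen points of $z$ are already claimed by $X$. At a free position, $z_i$ is $(\ell-1)$-safe for $X$, and it is active at level $\ell$ because $z_i[\ell]$ is an entry of $F$. So every point of $z$ is $\ell$-claimed by $X$. This proves (a).

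The outer test accepted, so $\lambda(G_{\ell+2})\ge2^{-\Lambda-2}\ge2^{-\Delta_{\ell+2}}$ for all but a $(\delta/2)$-fraction of the pairs $(\sigma',F'')$. Let $\Sigma_{\ell+1}$ be the set of $\sigma'$ for which this inequality holds with probability at least $1-\delta$ over $F''$. By Markov's inequality, $\Sigma_{\ell+1}$ contains at least half of $\{0,1\}^v$.

For $\sigma_{\ell+1}\in\Sigma_{\ell+1}$ put $\mu'=\mathrm{Upd}_\ell(\mu;z,S,F',\sigma_{\ell+1})$. We check that $\mu'$ is an $(\ell+2)$-state. Property (S3) is the definition of $\Sigma_{\ell+1}$. For (S1), the newly frozen points come from $z$, and $\ell\Delta_\ell+\Lambda\le(\ell+2)\Delta_{\ell+2}$. For (S2), consider a sample from $\mu'_i$ at a free position. It is $(\ell-1)$-safe for $X$. If it is active at level $\ell+1$, then its block at level $\ell$ comes from $F'$, so it is also active at level $\ell$. Hence it is $(\ell+1)$-safe for $X$. The update neither reads nor changes the levels from $\ell+2$ on. Finally, a point $x$ that is inactive at all levels up to $\ell+1$ is never altered, so $\mu'_i(x)\ge\mu_i(x)\ge U(x)$. This proves (b).
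\end{proof}

Eliminating all the rounds gives the reduction, which is unconditional.

\begin{theorem}\label{thm:reduction}
Let $P$ have a $(D,\rho)$-detector, let $j\ge1$, and define $\eta$ and $W$ as in Section~\ref{sec:embed}. Suppose that $\gamma>0$ and
\[
d\ge(r+2)(v+1)^{jD},\qquad \eps+\gamma\le\tfrac14(1-\eta)^{r+3},\qquad (r+4)^2(s+4)\le\gamma^2n .
\]
Consider separable inputs in which $A$ has $n$ positive points and $B$ has $n$ negative points, all in $\{-W,\dots,W\}^d$. If a deterministic $r$-round protocol of size $T$ with $s$-bit messages has error $\eps$ on these inputs, then random $P$-formulas with $v$ variables and $2^{17}jn^2$ constraints have a refuter of size $(Tnd\log W)^{O(1)}$.
\end{theorem}

\begin{proof}
Suppose there is no such refuter. Starting from $\Sigma_1=\{0,1\}^v$, apply Lemma~\ref{lem:round} for $\ell=1,\dots,R$. For $\ell\le2$ the required state is an initial distribution. For $\ell\ge3$ it comes from application $\ell-2$, because application $\ell-1$ chose $\sigma_{\ell-1}\in\Sigma_{\ell-1}$. At the end choose any $\sigma_{R+1}\in\Sigma_{R+1}$.

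For each party $X$, let $G_X$ be its set of inputs consistent with $m_1,\dots,m_R$; this is $G_{R+1}$ or $G_{R+2}$. Every pair in $G_A\times G_B$ produces this transcript. The last two applications give each party an input $z_X\in G_X$ whose points are all $R$-claimed by $X$. They also give it a state $\mu_X$ at level $R+1$ or $R+2$.

The pair $(z_A,z_B)$ is separable by Lemma~\ref{lem:sep}. Let $h$ be the classifier that both parties output on it. Now replace the input of one party $X$ by any $y\in G_X$ in the support of $\mu_X$. The points of $y$ are $R$-safe for $X$, so the data is still separable. The other party sees the same input and the same transcript as before, so the output is still $h$. Therefore $h$ misclassifies at most $2\eps n$ points of every such $y$. By \eqref{eq:avg} and (S3), these inputs have total probability
\begin{equation}\label{eq:dense}
\mu_X(G_X)\ge(1-\delta)\,2^{-\Delta_{R+2}}\ge2^{-\gamma^2n}.
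\end{equation}

Let $\Omega_0$ be the set of points that are inactive at all levels up to $R+1$. Then $U(\Omega_0)\ge(1-\eta)^{r+3}\ge4(\eps+\gamma)$. The two parties have opposite labels. So for one of them, say $X$, the set $Q=\{x\in\Omega_0:h(\phi(x))\ne\chi_X\}$ has $U(Q)\ge2(\eps+\gamma)$. By (S2), each free position of $\mu_X$ falls in $Q$ with at least this probability. By (S1), at most $(r+4)^2(s+4)\le\gamma n$ positions are frozen. So the expected number of points that $h$ misclassifies is at least $(2\eps+\gamma)n$. By Hoeffding's inequality, this number is at most $2\eps n$ with probability at most $e^{-2\gamma^2n}$. This contradicts \eqref{eq:dense}.
\end{proof}

\subsection{Bounds on the Number of Rounds}

It remains to choose parameters. For \xm{}, the detector has degree $O(\sqrt k)$, while the formulas are assumed hard with $v^{C\sqrt k}$ constraints for $C$ as large as we like. So we can afford blocks long enough to make $\eta$ tiny. This gives our main result.

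\begin{theorem}\label{thm:main}
Assume Hypothesis~\ref{hyp:xm}. For every $r\ge1$ and $\eps<1/4$ there is a $\kappa>0$ such that the following holds for every integer $C\ge1$. No deterministic $r$-round protocol of polynomial size achieves error $\eps$ with at most $\kappa n$ bits of communication for $n=d^C$ and all large $d$. This remains true when $A$ has only positive points, $B$ has only negative points, and all coordinates are bounded by a constant depending on $r$, $\eps$ and $C$.
\end{theorem}

\begin{proof}
Let $\gamma=(1/4-\eps)/2$ and $\kappa=\gamma^2/(2(r+4)^2)$. Choose $j$ so that $\eta=(3/4)^j$ satisfies $(1-\eta)^{r+3}\ge4(\eps+\gamma)$. Take $k$ from Hypothesis~\ref{hyp:xm} for the constant $33jC$, and use the detector of Lemma~\ref{lem:detector}. For each $v$ let $d=(r+2)(v+1)^{jD}$ and $n=d^C$. The number $W$ does not depend on $v$. For large $v$ the conditions of Theorem~\ref{thm:reduction} hold with $s=\lfloor\kappa n\rfloor+1$, and $2^{17}jn^2\le v^{33jC\sqrt k}$. A refuter for fewer constraints gives one for more, by ignoring the rest. So the protocol would give refuters of size $\poly(v)$, contrary to the hypothesis.
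\end{proof}

For $k$-SAT the detector vanishes rarely, and the error we can force decays exponentially with the number of rounds.

\begin{theorem}\label{thm:sat}
Assume Hypothesis~\ref{hyp:sat}. For every integer $C\ge1$ there is a $k$ such that the following holds for every fixed $\eps>0$. A deterministic protocol of polynomial size that has error $\eps$ and sends $o(n)$ bits for $n=d^C$ must use more than $\frac1k\log_2\frac1{8\eps}-3$ rounds.
\end{theorem}

\begin{proof}
Take $k$ from Hypothesis~\ref{hyp:sat} for the exponent $2C+1$. Suppose that $r\le\frac1k\log_2\frac1{8\eps}-3$. Apply Theorem~\ref{thm:reduction} with $j=D=1$, $1-\eta=2^{-k}$, $\gamma=\eps$ and $d=(r+2)(v+1)$. It gives refuters of size $\poly(v)$ for $O(v^{2C})$ clauses, a contradiction.
\end{proof}

The reduction loses only a polynomial in $r$, so a hypothesis with growing arity rules out a growing number of rounds.

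\begin{theorem}\label{thm:growing}
Assume that for some $0<\alpha<1/10$, with $k$ the largest odd integer at most $v^\alpha$, random $\xm_k$ formulas with $v^{\alpha k}$ constraints have no refuters of size $v^{O(k)}$. Fix $\eps<1/4$ and an integer $C\ge1$. Consider a deterministic protocol of polynomial size that has error $\eps$ and sends at most $d^C$ bits, on inputs with $n=d^{C+1}$ and coordinates of $O(\log d)$ bits. For infinitely many $d$ it uses $2^{\Omega(\sqrt{\log d/\log\log d})}$ rounds.
\end{theorem}

\begin{proof}
Let $\beta=\alpha/(3C+3)$ and $\gamma=(1/4-\eps)/2$. Set $d=\lfloor v^{\beta k}\rfloor$, $j=\lfloor\beta\sqrt k/32\rfloor$ and $r=\lfloor(5/4)^j\rfloor$. Then $jD\le\beta k/2$, $r=d^{o(1)}$, $(r+3)\eta\to0$ and $W=d^{O(1)}$. So for large $v$ the conditions of Theorem~\ref{thm:reduction} hold with $s=d^C+1$, and $2^{17}jn^2\le v^{\alpha k}$. Hence $r$ rounds cannot suffice for all large $v$. Finally $\log d=\Theta(k\log k)$, so $j=\Theta(\sqrt{\log d/\log\log d})$.
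\end{proof}

\section{Streaming, Optimization and Nets}
\label{sec:apps}

\citet{DPSV12b} obtain distributed protocols from multipass streaming algorithms by handing the memory from one party to the next. Read in the other direction, this turns Theorem~\ref{thm:main} into a memory lower bound. For comparison, a randomized algorithm needs only one pass, in which it keeps a sample of $O((d/\eps)\log(1/\eps))$ points.

\begin{corollary}
Assume Hypothesis~\ref{hyp:xm}, and fix $\eps<1/4$ and an integer $C\ge1$. A deterministic polynomial-time algorithm that makes $O(1)$ passes over $2n=2d^C$ separable points, and whose final memory determines a classifier of error $\eps$, cannot use $o(n)$ bits of memory.
\end{corollary}

\begin{proof}
In each pass $A$ runs the algorithm on its points and sends the memory to $B$, who continues and sends the memory back. This takes two rounds per pass, and both parties learn the final memory.
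\end{proof}

They also show that, in fixed dimension, a linear program can be solved with communication independent of $n$ if an $\eps$-fraction of the constraints may be violated. In high dimension this task inherits our lower bound.

\begin{corollary}
Assume Hypothesis~\ref{hyp:xm}, and fix $\eps<1/4$ and an integer $C\ge1$. Let each party hold $n=d^C$ constraints of a feasible linear program in $d+1$ variables. No deterministic polynomial-time protocol with $O(1)$ rounds and $o(n)$ bits lets them agree on a point that violates at most an $\eps$-fraction of the constraints.
\end{corollary}

\begin{proof}
Replace each point $x$ with label $\chi$ by the constraint $\chi(\langle w,x\rangle+b)\ge1$ on $(w,b)$, and apply Theorem~\ref{thm:main}.
\end{proof}

In particular, the sampling step of the deterministic version of \ws{} cannot be made efficient, even with much larger and much weaker samples.

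\begin{corollary}
Assume Hypothesis~\ref{hyp:xm}, and fix $0<c<1$. No deterministic polynomial-time algorithm computes a $c$-net of size $\poly(d)$ for every list of points in $\mathbb{Z}^d$.
\end{corollary}

\begin{proof}
Let $A$ hold positive points and $B$ negative points, with bounded coordinates. Party $B$ sends a $c$-net of its remaining points. Party $A$ returns a halfspace that contains all of its own points and no point of the net. Then $B$ discards its points outside this halfspace, which leaves at most a $c$-fraction of them. After $O(1)$ repetitions, the intersection of the halfspaces has error at most $1/5$. The communication is $\poly(d)$ bits, which contradicts Theorem~\ref{thm:main} for large $C$.
\end{proof}

\section{A Deterministic Two-Party Protocol}
\label{sec:upper}

Finally, we show that the limit on rounds is essential. The protocol replaces a net by a single deep point. The ingredients are known: rescaling into approximate radial isotropic position \citep{For02}, and its use for finding deep points \citep{Che24}. We give a short deterministic version with a full proof.

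Let the coordinates have absolute value at most $2^L$. Append a coordinate $1$ to every point, and put $d'=d+1$. By Cramer's rule there is a $w^*$ with $\|w^*\|_\infty\le\Gamma_0=d'!\,2^{Ld'}$ such that $\chi\langle w^*,x\rangle\ge1$ for every point $x$ with label $\chi$. Let $\Gamma$ be the least power of two that is at least $\max(n,d'\Gamma_0)$. In this section a word has $O(\log\Gamma)$ bits, enough for an index or for one coefficient of a separator.

\begin{lemma}\label{lem:deep}
Given data points $x_1,\dots,x_t$ with $t\le n$, one can compute in deterministic polynomial time a convex combination $\bar x$ of them, described by $O(d)$ words, with the following property. Every $w$ with $\|w\|_2\le\Gamma$ and $\langle w,\bar x\rangle\ge1$ has $\langle w,x_i\rangle>0$ for at least $t/(64d')$ indices $i$.
\end{lemma}

\begin{proof}
Keep weights $a_i$, initially $\Gamma^4$. Put $H=I+\sum_ia_i^2x_ix_i^\top$, $\tau_i=a_i^2x_i^\top H^{-1}x_i$ and $\theta=16d'/t$. While some $\tau_i$ exceeds $\theta$, halve $a_i$. At the end output $\bar x=\sum_ia_ix_i/\sum_ia_i$.

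Initially $\det H\le\Gamma^{12d'}$, and always $\det H\ge1$. A halving multiplies $\det H$ by $1-3\tau_i/4\le e^{-12d'/t}$. So there are at most $t\ln\Gamma$ halvings, and some final weight is at least $\Gamma^3$. A weight is halved only when $a_i^2\Gamma^2>\theta$. So all weights are powers of two between $\Gamma^{-3}$ and $\Gamma^4$, which bounds the length of $\bar x$.

Let $w$ be as in the statement. Put $b_i=a_i\langle w,x_i\rangle$ and $Z=\sum_ib_i^2$. Since $\sum_ib_i\ge\Gamma^3$, we have $Z\ge\Gamma^6/t\ge\|w\|_2^2$, and so $w^\top Hw\le2Z$. By the Cauchy--Schwarz inequality, $\zeta=\max_i|b_i|$ satisfies $\zeta^2\le2\theta Z$. Let $t_+$ be the number of positive $b_i$. Since $\sum_ib_i>0$,
\[
Z\le\zeta\sum_i|b_i|\le2\zeta\sum_{b_i>0}b_i\le2\zeta^2t_+\le4\theta Zt_+ .
\]
Hence $t_+\ge1/(4\theta)=t/(64d')$.
\end{proof}

\begin{theorem}\label{thm:upper}
There is a deterministic polynomial-time two-party protocol for linear separators in $\mathbb{R}^d$ with error $\eps$ that uses $O(d\log(1/\eps))$ rounds and $O(d^2\log(1/\eps))$ words.
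\end{theorem}

\begin{proof}
The parties first exchange separators $h_A$ and $h_B$ of their own data. Where these agree, they label the points of both parties correctly. In each of the two regions where they disagree, one party has only positive points and the other has only negative points. We treat the two regions separately. Say that $A$ has the positive points.

Party $A$ sends the point $\bar x$ of Lemma~\ref{lem:deep} for its remaining points. Party $B$ returns a vertex $w$ of the polytope given by $\|w\|_\infty\le\Gamma_0$, by $\langle w,\bar x\rangle\ge1$, and by $\langle w,x\rangle\le0$ for its own points $x$ in the region. The polytope contains $w^*$, and by Cramer's rule a vertex takes $O(d)$ words. Then $A$ discards its points with $\langle w,x\rangle>0$. These form at least a $1/(64d')$-fraction of those that remained.

After $\lceil64d'\ln(1/\eps)\rceil$ repetitions, at most $\eps n$ points remain. Within the region, both parties label $x$ positive exactly when $\langle w,x\rangle>0$ for one of the returned vectors $w$. Only the remaining points are misclassified, so the two regions contribute at most $2\eps n$ errors.
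\end{proof}

\section{Conclusion}

We have shown that a deterministic protocol which learns halfspaces with few rounds and little communication yields a refuter for random formulas, of size polynomial in its own. If random \xm{} formulas have no short refutations, then communication independent of the data size requires randomness, superpolynomial time, or an unbounded number of rounds. Two gaps remain. For a fixed error we need Hypothesis~\ref{hyp:xm}, and we do not know whether the hypothesis for $k$-SAT suffices. We also do not know the true number of rounds, which lies between the conditional bound of Theorem~\ref{thm:growing} and the $O(d)$ of Theorem~\ref{thm:upper}.

\end{document}
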